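# The Price of Linearity in Tabled Evaluation of Function-Free Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

SLG-resolution stores suspended derivations and resumes them when answers arrive. Linear tabling methods, such as SLT-resolution, keep a single stack and compute those derivations again. Consider a query to a fixed function-free program, with $n$ table entries and an SLG forest of $m$ nodes. For a positive program, suspension takes about $m$ time and $m$ space, whereas iteration takes about $nm$ time and $n$ space.

We prove that no method has both advantages, and we quantify the tradeoff. (1) For one positive program with two clauses and $m\ge n^2$, every randomized evaluator with $s$ bits of memory needs time $\Omega(m\min\{n,m/s\})$, for $s$ between $\log m$ and a small constant times $m$. The databases used are fully indexed and polynomially larger than $m$. (2) Storing sums of suspended derivations attains this bound within a factor $n^\varepsilon$ and logarithmic factors, provided the memory is at least a large power of $n$ depending on $\varepsilon$ and the program. This holds for all safe function-free programs under the well-founded semantics, with $m$ measured after delaying all negative literals. (3) If facts are scanned sequentially, as in Prolog, then $\Omega(nm)$ steps are needed even on databases of size $O(m)$, for $s\ge n$ and $m$ at least a constant times $n^7s^4$.

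## 1 Introduction

Tabling makes top-down evaluation terminate by recording subgoals and their answers [21]. A derivation may then reach a subgoal whose table is incomplete, and it must be continued whenever that table gains an answer. SLG-resolution [5] suspends the derivation and keeps it in memory. No work is repeated, but the suspended derivations may far outnumber the table entries.

Shen, Yuan and You [20] proposed a different design for the well-founded semantics [23]. Their SLT-resolution is *linear*: it either extends the current derivation or backtracks. A stack therefore suffices, and derivations lost by backtracking are rebuilt in later rounds. Their time bound is higher than that of SLG-resolution. They regard the difference as the cost of linearity and point to a saving in space in return. Later work reduced the recomputation in several ways [3, 11, 19, 27] without eliminating it.

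This leaves a basic question. Is recomputation a defect of the known methods, or must every evaluator that discards suspended derivations pay for it? More generally, how much time does a given amount of memory save?

We measure a query by its table size $n$ and its forest size $m$. Our results concern function-free programs and use no unproved hypothesis.

- **Recomputation is unavoidable** (Theorem 3.1). For a fixed positive program and $m\ge n^2$, an evaluator with $s$ bits, $\log m\le s\le cm$, needs time $\Omega(m\min\{n,m/s\})$. Thus $O(m)$ time requires $\Omega(m)$ bits, and with at most $m/n$ bits nothing improves on plain iteration. The bound covers bottom-up as well as top-down algorithms. Its databases are polynomially larger than the part that the query touches.

- **The tradeoff is essentially tight when memory is large compared with the tables** (Theorem 4.1). With about $S\ge n^{C}$ words, where $C$ depends on the program and on $\varepsilon$, a method that we call *coded tabling* computes the well-founded answers in time $\tilde O(m\min\{n,n^\varepsilon m/S\})$. For positive programs and every $S\ge n$, we obtain the weaker bound $\tilde O(m\min\{n,(m/S)^3\})$.

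- **With Prolog's way of reading clauses, no large database is needed** (Theorem 5.1). If facts are scanned sequentially and $m$ is a sufficiently large polynomial in $n$ and the memory, then $\Omega(nm)$ steps are necessary on inputs of size $O(m)$. Up to logarithmic factors, the same holds for propositional programs.

### 1.1 Notation and Terminology

A *program* $P$ is a fixed finite set of function-free clauses, and $\Pi$ is its maximum body length. The predicates defined in $P$ are *intensional*, and all of them are tabled. A *database* $D$ is a finite set of ground facts for the other, *extensional*, predicates.

Negation is applied only to intensional atoms. Programs are *safe*: every variable of a clause occurs in a positive body literal, and every variable of a negative literal occurs in a positive literal to its left. We use the leftmost computation rule, so answers are ground and queries do not flounder. A top goal consists of one intensional atom. Subgoals are identified up to variable renaming.

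We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Logarithms have base 2. The notation $\tilde O$ hides powers of $\log(|D|+2)$. Constants may depend on $P$ and $\varepsilon$.

## 2 Forests and Evaluators

In this section we define the two parameters of a query and the machine model.

**Definition 2.1.** The *forest* of a query is the least collection of trees that contains a tree for the top subgoal and satisfies the following conditions. The root of the tree for a subgoal $A$ has a child for each clause whose head unifies with $A$. Every other node is an instance of a clause whose body has been processed up to some point.

1. If the next literal is extensional, the node has a child for each matching fact.
2. If it is an intensional atom $L$, the node is a *consumer* of $L$. The forest has a tree for $L$, and the node has a child for each distinct answer of $L$.
3. If it is $\neg L$, the forest has a tree for $L$. The node has one child, in which $\neg L$ is passed over (*delayed*).
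4. If no literal is left, the node is a *success leaf*, and its head is an *answer* of $A$.

The *forest size* is the number of nodes. The *table entries* are the subgoals and the distinct answers of each subgoal. Their number is the *table size*.

For a positive program this is the usual SLG forest, and the consumers are the suspended derivations. For a program with negation, a well-scheduled SLG evaluation may build fewer nodes. Our lower bounds use only positive programs.

The *residual program* is the set of ground clauses at the success leaves, with extensional literals removed.

**Lemma 2.1.** *If the table size is at most $n$, the residual program has $O(n^{\Pi+1})$ clauses. It gives every ground instance of a subgoal the same well-founded value as $P\cup D$ does, where atoms absent from it are false.*

**Proof:** Every atom of the residual program is an answer or a ground subgoal, which gives the count.

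Let $E$ be the least model of $P\cup D$ with its negative literals deleted. By soundness and completeness of tabling for positive programs [21], the answers of a subgoal are its instances in $E$. The atoms outside $E$ form an unfounded set. Ground clauses with a positive body atom outside $E$ can therefore be removed without changing the well-founded model.

Among the remaining clauses, those whose heads are instances of subgoals are exactly the success leaves. The intensional atoms in their bodies are again instances of subgoals. The claim follows because the value of an atom depends only on the clauses reachable from it. $\Box$

Number the table entries in order of discovery. The *address* of a node consists of the number of its tree and the child indices leading to it. It occupies $O(1)$ words. Given the tables, we can rebuild a node from its address, and find the next address in depth-first order, in time $\tilde O(1)$.

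**Definition 2.2.** An *evaluator* is a randomized random-access machine with word length $\Theta(\log(|D|+2))$ that reads $D$ by *lookups*. A lookup specifies an extensional atom, with any arguments bound, and an integer $r$. It returns the number of matching facts and the $r$-th one in lexicographic order. The *memory* of the evaluator is everything it stores apart from $D$.

Thus every combination of arguments is indexed for free. In the lower bounds we count only accesses to $D$ and allow arbitrary computation between them.

*Plain iteration* traverses the forest repeatedly, using the current tables, until no new entry appears. It builds the tables in time $\tilde O(nm)$ with $O(n)$ words.

## 3 A Lower Bound for All Evaluators

Consider the following program $P_1$, with top goal $\leftarrow p(V,\mathit{yes})$.

$$
\begin{aligned}
p(V,B)&\leftarrow \mathit{start}(V,B).\\
p(V,B)&\leftarrow \mathit{edge}(V,Z),\ \mathit{src}(Z,U),\ p(U,A),\ \mathit{step}(Z,A,W),\ \mathit{out}(W,B).
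\end{aligned}
$$

It propagates values along the edges of a graph. A value $A$ at the source of an edge $Z$ may produce a value $B$ at its target.

**Theorem 3.1.** *There is a constant $c>0$ such that, for all $n\ge200$ and $m\ge n^2$, there is a family of databases of size $m^{O(1)}$ with the following properties.*

1. *On each of them the query has forest size $O(m)$ and table size $O(n)$.*
2. *Let $\log m\le s\le cm$. Every evaluator with $s$ bits of memory that decides the query on this family, with error at most $1/3$, makes at least $c\,m\min\{n,m/s\}$ lookups in the worst case.*

In these databases each answer lets just one consumer succeed, and that consumer can be recognized only by resuming it. So the evaluator must repeatedly locate many consumers of a subgoal that it could not predict. The following lemma bounds how much memory helps with this task.

**Lemma 3.2.** *Arrange $m=nd$ cells in $d$ rows of length $n$. Let $\chi$ color each row by an independent uniformly random permutation of $[n]$. Let $g\le n$ and $\tau$ be positive integers with*
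$$gd\ge16(s+5),\qquad g\tau\le m/200 .$$
*For each $\alpha\in\{0,1\}^s$ and $v\in[n]$, let $T_{\alpha,v}$ be a decision tree that reads the colors of at most $\tau$ cells. Let $h(\alpha,v)$ be the number of distinct cells of color $v$ that it reads. Then for every function $\alpha(\chi)$, and for $v$ uniform and independent of $\chi$,*
$$\mathbb E\,h(\alpha(\chi),v)\le d/8 .$$

**Proof:** Fix a set $J$ of $g$ colors and a string $\alpha$. Run the trees $T_{\alpha,v}$, $v\in J$, in succession. They make at most $m/200$ reads.

Call the reading of a new cell *early* if fewer than $n/2$ cells of its row have been read. Given the past, an early read finds a color in $J$ with probability at most $2g/n$. For $x=\lceil gd/16\rceil$, the probability that at least $x$ early reads do so is at most
$$\binom{\lfloor m/200\rfloor}{x}\Big(\frac{2g}{n}\Big)^x\le\Big(\frac{e\,gd}{100x}\Big)^x\le2^{-x}\le2^{-s-5}.$$
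The other reads of new cells lie in at most $d/100$ rows, so they find at most $gd/100$ cells with colors in $J$.

Take a union bound over $\alpha$. Except with probability $1/32$, every $\alpha$ satisfies $\sum_{v\in J}h(\alpha,v)\le gd/16+gd/100$. This sum never exceeds $gd$. Hence
$$\mathbb E\sum_{v\in J}h(\alpha(\chi),v)\le gd\Big(\frac1{16}+\frac1{100}+\frac1{32}\Big)\le\frac{gd}8 .$$
Averaging over $J$ gives the result. $\Box$

**Proof of Theorem 3.1:** Round $m$ down to a multiple of $n^2$, and take cells, rows and $\chi$ as in the lemma. Each $v\in[n]$ *owns* $d/n$ rows and the cells in them.

*The databases.* Choose independent uniform rows $r_1,\dots,r_n$. Let $v_t$ be the owner of $r_t$, and put $v_0=1$.

Let $Q=100nm$. The *values* are $\mathit{yes}$, $\mathit{no}$, and the pairs in $\{0,\dots,n-1\}\times[Q]$. Put $a_0=(0,1)$. Independently and uniformly, choose $a_t\in\{t\}\times[Q]$ for $0<t<n$, and $a_n\in\{\mathit{yes},\mathit{no}\}$.

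For a cell $i$ and a value $a$, define $f(i,a)=a_t$ if $a=a_{t-1}$, the cell $i$ lies in row $r_t$, and $\chi(i)=v_{t-1}$. We call this entry of $f$ *link $t$*. All other entries are $\bot$.

The database contains $\mathit{start}(v_0,a_0)$ and, for all cells $i$, colors $u$ and values $a,b$,
$$
\begin{array}{ll}
\mathit{edge}(\mathrm{owner}(i),\langle i,\chi(i)\rangle), & \mathit{src}(\langle i,u\rangle,u),\\[2pt]
\mathit{step}(\langle i,u\rangle,a,\langle i,u,a,f(i,a)\rangle),\quad & \mathit{out}(\langle i,u,a,b\rangle,b).
\end{array}
$$
The bracketed tuples are constants, ordered lexicographically.

The true $p$-atoms are exactly $p(v_t,a_t)$ for $0\le t\le n$. So the query succeeds if and only if $a_n=\mathit{yes}$. The subgoals are the top goal and the atoms $p(u,A)$, $u\in[n]$. Each of the latter has $2d$ consumers, and together they have $n+1$ answers. This proves part 1.

A *probe* $(i,a)$ returns $\chi(i)$ and $f(i,a)$. Every lookup can be answered from one probe. Indeed, the relations $\mathit{start}$, $\mathit{src}$ and $\mathit{out}$ are fixed. For $\mathit{edge}$ and $\mathit{step}$, a bound last argument names the probe that is needed. If that argument is unbound, then the matching facts and their order are known apart from their last components.

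Suppose that the evaluator makes $T\le nm$ probes. Fix its random choices so that its error on our distribution is at most $1/3$. Add a probe counter to its memory, which changes $s$ by a constant factor. Set
$$g=\lceil16(s+5)/d\rceil,\qquad \tau=\lfloor m/(200g)\rfloor .$$
For small $c$ we have $g\le n$. Then $\tau\ge1$ and $\tau=\Omega(\min\{m,md/s\})$. It suffices to rule out $T\le\tau(n-1)/4$.

*The lazy run.* Consider a modified run that begins in *stage* $0$. In stage $t$, only links $1,\dots,t+1$ are present. It enters stage $t+1$ when it probes link $t+1$.

This run agrees with the real one until, in some stage $t$, it probes with a value $a_j$ where $t<j<n$. Its history in stage $t$ is independent of $a_{t+1},\dots,a_n$. So the two runs differ with probability at most $T/Q\le1/100$.

Let $\sigma_t$ be the number of probes made when the lazy run enters stage $t$, with $\sigma_t=\infty$ if it never does. For $1\le t<n$, let $E_t$ be the event that $\sigma_{t+1}$ is finite and at most $\sigma_{t-1}+\tau$. We claim that $\Pr[E_t]\le1/8$.

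Fix all the $a_j$, all rows $r_j$ other than $r_t$ and $r_{t+1}$, and the position of $r_t$ among the rows of its owner. The remaining variables $\chi$, $v_t$ and $r_{t+1}$ are independent and uniform. The memory at time $\sigma_{t-1}$ is a function $\alpha(\chi)$, defined arbitrarily if that time is infinite.

Let $T_{\alpha,v}$ continue the lazy run from memory $\alpha$ in stage $t-1$ for $\tau$ probes, with $v_t=v$ and with link $t+1$ omitted. Each probe needs the color of one cell, so this is a decision tree as in Lemma 3.2. It does not depend on $r_{t+1}$. If $E_t$ holds, then $T_{\alpha(\chi),v_t}$ reads the cell of color $v_t$ in row $r_{t+1}$. Therefore
$$\Pr[E_t]\le \mathbb E\,h(\alpha(\chi),v_t)/d\le1/8 .$$

If the lazy run reaches stage $n$, then $\sum_t(\sigma_{t+1}-\sigma_{t-1})\le2T\le\tau(n-1)/2$. So at least half of the events $E_t$ hold. By Markov's inequality, this has probability at most $1/4$.

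If the run does not reach stage $n$, its output is independent of $a_n$. The real run is therefore correct with probability at most $1/2+1/8+1/100<2/3$, a contradiction. $\Box$

**Remark 3.1.** A linear method stores its tables and one derivation. Each clause of $P_1$ has at most one intensional body literal, so loop checking keeps that derivation to $O(n)$ steps. For $m\ge n^3$ and large $n$, the resulting $O(n)$ words amount to at most $m/n$ bits. No scheduling strategy or optimization that stays within this memory can avoid $\Omega(nm)$ lookups.

## 4 Coded Tabling

We now show how intermediate amounts of memory can be used.

**Theorem 4.1.** *Fix a safe function-free program $P$ and $0<\varepsilon<1$. Suppose that the evaluator is given upper bounds $n\ge2$ and $m$ on the table size and forest size, and a number $S\le m$. The well-founded answers to the top goal can be computed without error, in $\tilde O(S)$ words, within the following expected times.*

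1. *$\tilde O(m\min\{n,\ n^\varepsilon m/S\})$, provided that $S\ge n^C$, where $C$ depends only on $P$ and $\varepsilon$.*
2. *$\tilde O(m\min\{n,\ (m/S)^3\})$, provided that $P$ is positive and $S\ge n$.*

The main task is to list the consumers of a subgoal without storing them all. In the next two lemmas, $F$ is a forest determined by fixed tables, with at most $m$ nodes and $n$ subgoals. We write $f_v$ for the number of consumers of the subgoal $v$. An *index* for $F$ lists the consumers of a given subgoal, always correctly and in address order.

### 4.1 Storing Sums of Consumers

**Example 4.1.** Suppose that $F$ has two pieces. The first contains consumers $u_1,v_1$ and the second contains $u_2,v_2$, where the letters name the subgoals. Store only the sum of addresses $u_2+v_1$. To list the consumers of $u$, traverse the first piece and subtract $v_1$. For $v$, traverse the second piece and subtract $u_2$. One stored word halves the cost of both requests.

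**Lemma 4.2.** *There is a constant $C=C(\varepsilon)$ with the following property. If $n^C\le S\le m\le nS$, then $F$ has an index that uses $\tilde O(S)$ words, is built in time $\tilde O(m)$, and lists the consumers of $v$ in expected time $\tilde O(1+f_v\,n^\varepsilon m/S)$.*

**Proof:** Round $S$ up to a power of two. Choose $0<\gamma\le1/2$ whose binary entropy satisfies $H(\gamma)\le\varepsilon$. Put
$$\ell=\lceil2^{(1+1/\varepsilon)/\gamma}\rceil,\qquad C=\ell+2 .$$
Traverse $F$, compute all the $f_v$, and save every $n$-th address. This divides $F$ into at most $S$ *pieces* of at most $n$ nodes, each of which can be traversed separately.

For each power of two $f$, we treat the *class* of subgoals with $f/2<f_v\le f$. There are $O(\log m)$ classes. Write $S/f=2^a$.

- If $2^a\ge n$, store all consumers of the class. There are at most $nf\le S$.
- If $2^a\le n^\varepsilon$, answer a request by traversing $F$. This is affordable because $m\le n^\varepsilon fm/S$.

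Assume from now on that $\varepsilon\log n<a<\log n$.

*A family of sets.* Choose greedily a word in $[\ell]^a$ for each subgoal of the class, so that any two words agree in at most $\gamma a$ positions. This is possible because each chosen word excludes at most $2^a\ell^{a-\gamma a}\le\ell^a/n$ words. The search takes time $O(\ell^ana)=O(S)$.

Regard the word of $v$ as an $a$-element subset $A_v$ of $[a]\times[\ell]$, and put $k=a\ell$. Then
$$|A_u\cap A_v|\le\gamma a\quad(u\ne v),\qquad 2^k\le n^\ell\le S/n .$$

*The sketch.* Give every piece an independent uniform *tag* $x\in\{0,1\}^k$, with coordinates indexed by $[a]\times[\ell]$. Let $x^u$ be $x$ with the coordinates in $A_u$ set to zero. Put $R=4S/2^k$, and choose a universal hash function $g$ from addresses to $[R]$.

The sketch has $4S$ *buckets*, indexed by $\{0,1\}^k\times[R]$. Let $z$ be a consumer of a subgoal $u$ of the class, in a piece with tag $x$. We put $z$ in the bucket $(x^u,g(z))$. A bucket stores only the number of its consumers and the sum of their addresses. One traversal builds the sketch.

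*Decoding.* Call a piece *close to $v$* if its tag has at most $\gamma a$ ones in $A_v$. To list the consumers of $v$, proceed as follows.

1. Traverse the close pieces. Collect their consumers of $v$, and subtract all their consumers of this class from the sketch.
2. Inspect the buckets $(y,j)$ in which $y$ is zero on $A_v$. Collect the address from each such bucket whose count is one.
3. Restore the sketch by traversing the close pieces again.

Suppose that a consumer of $u\ne v$ was put in an inspected bucket. Its tag is zero on $A_v\setminus A_u$, so it has at most $\gamma a$ ones in $A_v$. That consumer was therefore subtracted in step 1. Thus only consumers of $v$ remain in the inspected buckets.

Every consumer $z$ of $v$ was put in an inspected bucket. Another consumer of $v$ shares this bucket with probability at most $2^{a-k}/R$ if it lies in a different piece, and at most $1/R$ otherwise. So $z$ is missed with probability at most
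$$\frac{f2^{a-k}+n}{R}=\frac{S/2^k+n}{R}\le\frac12 .$$

*Cost.* A piece is close with probability at most $2^{-a+H(\gamma)a}\le n^\varepsilon f/S$. Traversing the close pieces therefore takes expected time $\tilde O(n^\varepsilon fm/S)$. Reading all tags takes time $\tilde O(m/n)$, which is $\tilde O(fm/S)$ because $S/f<n$. Step 2 inspects $2^{k-a}R=4f$ buckets.

Use $2\lceil\log m\rceil$ independent sketches, sort the collected addresses, and remove duplicates. If fewer than $f_v$ remain, traverse $F$ instead. This happens with probability at most $1/m$. $\Box$

### 4.2 An Index for Smaller Memory

For part 2 we adapt the function inversion tables of Hellman [12] and Fiat and Naor [9].

**Lemma 4.3.** *Let $n\le S\le m$ and $B=\lceil m/S\rceil$, and suppose that $B^3\le8S$. Then $F$ has an index that uses $\tilde O(S)$ words, is built in expected time $\tilde O(mB)$, and lists the consumers of $v$ in expected time $\tilde O(1+f_vB^3)$.*

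**Proof:** We may assume that $m$ exceeds a suitable constant, so that $m\ge6B^2$. Requests with $f_v\ge S$ are answered by traversing $F$.

Take a prime $q\in[m,2m]$, and number the nodes consecutively by elements of $\mathbb Z_q$. Save every $B$-th address, so that any node can be reached in time $\tilde O(B)$. Assign non-consumers and unused numbers to a dummy subgoal, and split $\mathbb Z_q$ into intervals $I_v$ of length $f_v$.

An *inversion table* uses two independent random polynomials $g,h$ of degree below $2B$. If $x$ belongs to $v$, let $\phi(x)$ be element number $h(x)\bmod f_v$ of $I_v$. A *chain* starts at a uniform $x_1$ and continues by $y_i=\phi(x_i)$ and $x_{i+1}=g(y_i)$, ending at $y_B$. The table stores $(y_B,x_1)$ for $R=\lfloor q/(6B^2)\rfloor$ chains with independent starts.

For each $y\in I_v$, iterate $\phi\circ g$ from $y$, at most $B-1$ times, until a stored end value is met. Then regenerate one chain with that end value, and collect its consumers of $v$. Call a chain *clean* if its $y_i$ are distinct and occur in no other chain. Every consumer of $v$ on a clean chain is found.

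Until a repetition occurs, the pairs $(x_i,y_i)$ of any two chains are independent draws. In each draw $x_i$ is uniform, and $y_i$ takes any given value with probability at most $2/q$. Two draws thus share a component with probability at most $3/q$. It follows that a given $x$ occupies a given position of a given chain, and that chain is clean, with probability at least
$$\frac1q\Big(1-\frac{3RB^2}{q}\Big)\ge\frac1{2q}.$$
These $RB$ events are disjoint. So one table finds $x$ with probability at least $RB/(2q)\ge1/(24B)$.

Use $48B\lceil\log m\rceil$ independent tables, and sort and check the result as in Lemma 4.2. The space is $\tilde O(S+B(R+B))=\tilde O(S)$. Each chain step takes time $\tilde O(B)$. Construction uses $\tilde O(m)$ steps, and a request uses $\tilde O(f_vB^2)$. $\Box$

### 4.3 The Evaluation Procedure

**Proof of Theorem 4.1:** When the minimum in the time bound is $n$, use plain iteration. Otherwise the hypotheses of Lemma 4.2 hold in part 1, and those of Lemma 4.3 hold in part 2.

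Let $e_1,e_2,\dots$ be the table entries in order of discovery. Let $F_t$ be the part of the forest obtained using only the subgoals and answers among $e_1,\dots,e_t$. We maintain an index for some earlier forest $F_{t'}$, initially empty. We also keep a buffer of the consumers created since then, grouped by subgoal. Entry $e_t$ is processed as follows.

1. If $e_t$ is a subgoal, traverse its tree in $F_t$.
2. If $e_t$ is an answer of $v$, list the consumers of $v$ in $F_{t-1}$ from the index and the buffer. For each in turn, traverse the subtree of $F_t$ rooted at its new child.
3. During these traversals, append new subgoals and answers to the table, and new consumers to the buffer. Stop recording consumers if the buffer exceeds $S$ entries.
4. If the buffer overflowed, build an index for $F_t$ and empty the buffer.

Steps 1 and 2 visit each node of $F_t\setminus F_{t-1}$ exactly once. When no unprocessed entry remains, the whole forest has been generated. The lists are always correct and sorted, so the sequence of requests does not depend on the random choices.

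Each listed consumer receives a new child. The lists therefore have total length at most $m$. There are at most $m/S$ rebuilds. With Lemma 4.2 the expected time is $\tilde O(n^\varepsilon m^2/S)$, and with Lemma 4.3 it is $\tilde O(mB^3)$.

For a positive program, the tables contain the required answers. For a general program, also record the residual program. Its well-founded model is computed by the alternating fixpoint construction [22] in time $\tilde O(n^{\Pi+2})$. Taking $C\ge\Pi+2$ keeps this within both resource bounds, and Lemma 2.1 gives correctness. $\Box$

An errorless evaluator, stopped after three times its expected running time, errs with probability at most $1/3$. Theorem 3.1 therefore applies to it, and we obtain the following.

**Corollary 4.4.** *Fix $\varepsilon>0$, and let $C$ be as in Theorem 4.1. With $S$ words of memory, $n^C\le S\le m$, time*
$$m\cdot\min\{n,\ m/S\}$$
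*is sufficient for every safe function-free program and necessary for $P_1$, up to a factor $n^\varepsilon$ in time and logarithmic factors in time and memory. For positive programs with $m\ge n^{C+1}$, this holds throughout $n\le S\le m$.*

For the last assertion, note that $S<n^C$ implies $S<m/n$, where plain iteration is optimal.

## 5 A Lower Bound for Sequential Clause Access

The databases of Section 3 are larger than the time bound proved for them. We now remove this feature for evaluators that read facts as Prolog does, by first-argument indexing and backtracking.

**Definition 5.1.** Let the facts of a predicate be stored in a list, in the order supplied, with facts that share a first argument adjacent. A *sequential evaluator with memory $s$* keeps $s$ bits, which determine a set of at most $s$ positions in the list, called *cursors*. The first fact for each first argument is always under a cursor.

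In one step, the evaluator reads the fact under a cursor and changes its memory in any way. In doing so it may drop cursors, and it may create one cursor next to an existing one. It may be randomized.

We apply this definition to the predicate $\mathit{edge}$ of the following program $P_2$. The other facts will be the same in all databases of a family, and may be built into the evaluator.

$$
\begin{aligned}
p(V,Y)&\leftarrow \mathit{start}(V,Y).\\
p(V,Y)&\leftarrow \mathit{edge}(V,U,X,Y),\ p(U,Z),\ \mathit{eq}(X,Z).
\end{aligned}
$$

**Theorem 5.1.** *There are constants $c,C>0$ such that, for $s\ge n\ge4$ and $m\ge Cn^7s^4$, there is a family of databases with $O(m)$ facts and the following properties.*

1. *The query $\leftarrow p(n,Y)$ has forest size $O(m)$, table size $O(n)$, and exactly one answer, which binds $Y$ to an integer.*
2. *Every sequential evaluator with memory $s$ that finds the parity of this integer, with error at most $1/3$, takes at least $c\,nm$ steps in the worst case.*

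We hide a chain of facts among random ones. We then compare the real run with an experiment in which each fact of the chain is inserted only when the evaluator is ready to use it.

**Proof:** Put $b=10^5n^3s^2$ and $K=nb$. Let $M$ be the largest multiple of $100n$ with $MK\le m$. For large $C$ we have $M\ge1400n^3s^2$. Put $N=MK$ and $L=\lfloor n/2\rfloor$. Let $Q$ be a power of two with $100N\le Q<200N$.

*The databases.* Values range over $\{0,\dots,Q-1\}$, and $\mathit{eq}$ is equality on values. The only $\mathit{start}$ fact is $\mathit{start}(0,0)$. Put $v_0=x_0=0$.

The list of $\mathit{edge}$ facts consists of $M$ *blocks* of length $K$. Each $V\in[n]$ owns $M/n$ consecutive blocks and is the first argument of their facts. In every block, $b$ fixed positions have second argument $U$, for each $U\in\{0,\dots,n-1\}$. The last two arguments of the facts form the *content* of the block. Let $\mathcal C$ be the set of all $Q^{2K}$ contents.

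Choose uniformly blocks $u_1,\dots,u_{L-1}$ with distinct owners in $[n-1]$, and a block $u_L$ owned by $n$. Call these blocks *special*, and let $v_t$ own $u_t$. Choose independent uniform values $x_1,\dots,x_L$. In each $u_t$, choose uniformly a position $j_t$ with second argument $v_{t-1}$.

Let $\mathcal P_t\subseteq\mathcal C$ be the set of contents having $(x_{t-1},x_t)$ at position $j_t$. In the *real experiment*, the content of $u_t$ is uniform in $\mathcal P_t$, and all other contents are uniform in $\mathcal C$, independently.

With probability at least $1-N/Q\ge0.99$, no other fact has $(U,X)=(v_t,x_t)$ for any $t$. Our family consists of the databases with this property. Their true $p$-atoms are exactly the $p(v_t,x_t)$, which proves part 1.

*Windows.* Put $\omega=M/100$ and $W=\lfloor\omega(L-1)/2\rfloor$. Then $W\le nM$ and $WK=\Omega(nm)$. We show that a deterministic evaluator taking at most $WK$ steps errs with probability at least $0.44$ in the real experiment. Since $0.44>1/3+0.01$, this proves part 2 for randomized evaluators as well.

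Divide the run into $W$ *windows* of $K$ steps. Let $Z_w$ consist of the blocks containing a cursor at the start of window $w$, together with their neighbors. Then $|Z_w|\le3s$. The memory at the end of the window depends only on the memory at its start and the contents of $Z_w$.

During $\omega$ consecutive windows, the cursors cover at most $s$ intervals, of total length at most $s+\omega K$. Hence
$$\text{any $\omega$ consecutive sets $Z_w$ contain at most $\omega+5s\le M/50$ blocks in all.}\tag{1}$$

Put $\sigma_0=0$. Let $\sigma_t$ be the first window $w>\sigma_{t-1}$ with $u_t\in Z_w$, or $\infty$ if there is none. The block $u_t$ is *pending* in the windows $w\le\sigma_t$. A *clash* is a window $w$ such that $Z_w$ contains two pending blocks.

*The delayed experiment.* Choose the $u_t$, $j_t$ and $x_t$ as before, but start with all contents independent and uniform in $\mathcal C$. Just before window $\sigma_t$, or after the run if $\sigma_t=\infty$, *redraw* $u_t$ as follows.

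Let $\mathcal A_t$ be the set of contents of $u_t$ that would have produced the same ending memory in each earlier window. Here the starting memory and the other blocks are taken as they were in that window. The set $\mathcal A_t$ contains the present content. Replace that content by a uniform element of $\mathcal A_t\cap\mathcal P_t$, unless this set is empty. Define
$$\rho_t=Q^2\,|\mathcal A_t\cap\mathcal P_t|\,/\,|\mathcal A_t| .$$

Let $\mathcal R_t$ be the run in which only $u_1,\dots,u_{t-1}$ are redrawn. It agrees with the delayed run up to the start of window $\sigma_t$. Given $u_1,\dots,u_{t-1}$, it is independent of $u_t,\dots,u_L$ and of $x_t,\dots,x_L$.

Under this conditioning, each $u_{t'}$ with $t\le t'<L$ takes any given value with probability at most $2/M$. This remains true if one more special block is fixed. The corresponding bound for $u_L$ is $n/M$.

*Step 1: the delayed run errs with probability at least $0.46$.* Apply (1) to $\mathcal R_t$. For $t<L$, the probability that $\sigma_t$ is finite and at most $\sigma_{t-1}+\omega$ is at most $1/25$. If $\sigma_L$ is finite, this event holds for at least half of the indices $t<L$, by the choice of $W$. So $\Pr[\sigma_L<\infty]\le2/25$.

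When $\sigma_L=\infty$, the output is independent of $x_L$. The error probability is thus at least $23/50$.

*Step 2: a clash has probability at most $0.01$.* A clash between $u_t$ and $u_{t'}$, where $t<t'$, occurs in a window $w\le\sigma_t$. So both blocks lie in a set $Z_w$ of $\mathcal R_t$. Summing over windows and pairs gives
$$\Pr[\text{clash}]\le W(3s)^2\Big(\frac{L^2}2\cdot\frac4{M^2}+L\cdot\frac{2n}{M^2}\Big)\le\frac{14n^3s^2}{M}\le0.01 .$$

*Step 3: $\sum_t\mathbb E[\mathbf 1_{\text{no clash}}(1-\rho_t)_+]\le0.01$.* No window before $\sigma_1$ involves $u_1$, so $\rho_1=1$.

Let $t\ge2$. Define $\mathcal A'_t$ and $\rho'_t$ like $\mathcal A_t$ and $\rho_t$, but using only the windows that precede both $\sigma_{t-1}$ and the first clash. If there is no clash, then $u_t\notin Z_w$ for $\sigma_{t-1}\le w<\sigma_t$. In that case $\rho'_t=\rho_t$.

Given the choice of special blocks, $\mathcal A'_t$ is independent of $j_t$, $x_{t-1}$ and $x_t$, since none of these is used before window $\sigma_{t-1}$. Let $\mu_j$ be the distribution of the pair at position $j$ in a uniform element of $\mathcal A'_t$. For $j_t=j$, the average of $(1-\rho'_t)_+$ over $(x_{t-1},x_t)$ is the total variation distance of $\mu_j$ from uniform.

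Put $\Delta_t=\log(|\mathcal C|/|\mathcal A'_t|)$. By subadditivity of entropy, the relative entropies of the $\mu_j$ with respect to uniform sum to at most $\Delta_t$. There are $b$ choices of $j_t$. The inequalities of Pinsker and Jensen now give
$$\mathbb E(1-\rho'_t)_+\le\sqrt{\mathbb E\Delta_t/b}.\tag{2}$$

To bound $\mathbb E\Delta_t$, fix all randomness except the initial content of $u_t$. For this purpose, implement each redraw by an independent random ordering of $\mathcal C$, taking the first admissible element.

Among the windows defining $\mathcal A'_t$, suppose that $\nu$ have $u_t\in Z_w$. Their ending memories form a string of $s\nu$ bits, the *trace*. Before the first clash, no redraw of another block examines a window involving $u_t$. So the run up to the stopping point depends on the content of $u_t$ only through the trace.

Consequently, the possible traces are prefix-free, and $\mathcal A'_t$ is the set of contents with the observed trace. The mean of $\Delta_t$ is then the entropy of the trace, which is at most its mean length. Thus $\mathbb E\Delta_t\le s\,\mathbb E\nu$.

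Counting windows in $\mathcal R_t$ gives $\mathbb E\nu\le3sW\cdot2/M\le6sn$ for $t<L$, and $\mathbb E\nu\le3sn^2$ for $t=L$. By (2), the required sum is at most
$$L\sqrt{6s^2n/b}+\sqrt{3s^2n^2/b}\le3\sqrt{n^3s^2/b}<0.01 .$$

*Step 4: comparison of the experiments.* An *outcome* consists of all the $u_t,j_t,x_t$ and the final contents of all blocks. Consider a delayed run with no clash and with every $\rho_t>0$.

Each window involves at most one block that is redrawn afterwards, and that redraw preserves the result of the window. So the memories at window boundaries equal those of the real run on the final contents. In particular, the output and the sets $\mathcal A_t$ are determined by the outcome.

By induction on windows, the delayed experiment produces this outcome without a clash exactly when the following hold:

- the $u_t,j_t,x_t$ and the contents of the non-special blocks are as specified;
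- the initial content of each $u_t$ lies in $\mathcal A_t$;
- each redraw selects the specified final content.

Let $\pi$ be the probability of the first condition. The delayed and real probabilities are, respectively,
$$\pi\prod_t\frac{|\mathcal A_t|}{|\mathcal C|}\cdot\frac1{|\mathcal A_t\cap\mathcal P_t|}
\qquad\text{and}\qquad
\pi\prod_t\frac{Q^2}{|\mathcal C|}.$$
The second is $\prod_t\rho_t$ times the first. Since $\prod_t\rho_t\ge1-\sum_t(1-\rho_t)_+$, Steps 1–3 yield
$$\Pr_{\rm real}[\text{error}]\ \ge\ \mathbb E_{\rm delayed}\Big[\mathbf 1_{\text{error}}\,\mathbf 1_{\text{no clash}}\prod_t\rho_t\Big]\ \ge\ 0.46-0.01-0.01=0.44 .\qquad\Box$$

For a propositional program, a sequential evaluator has cursors on clauses. They move within the list of clauses for one head, and the first clause of each list is always under a cursor.

**Corollary 5.2.** *For every fixed integer $\kappa\ge1$, there are positive propositional programs with arbitrarily many atoms $n'$, with $m'=(n')^{O(1)}$ clauses, and with bodies of length $O(\log n')$, on which every sequential evaluator with memory $(n')^\kappa$ and error at most $1/3$ needs $\Omega(n'm'/\log^2n')$ steps in the worst case.*

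**Proof:** Apply Theorem 5.1 with $s=n^{\kappa+1}$ and $m=\Theta(n^7s^4)$. Put $\lambda=\log Q=\Theta(\log n)$, and write $X_k$ for the $k$-th least significant bit of $X$. Use atoms $p_{V,k,\beta}$, for $0\le V\le n$, $k\in[\lambda]$ and $\beta\in\{0,1\}$, and an atom $\mathit{false}$ with no clauses. The atoms $p_{0,k,0}$ are facts.

Each fact $\mathit{edge}(V,U,X,Y)$ contributes one clause to the list of every atom $p_{V,k,\beta}$, in the original order. Its body is $p_{U,1,X_1},\dots,p_{U,\lambda,X_\lambda}$ if $\beta=Y_k$, and $\mathit{false}$ otherwise.

The least model records the bits of $x_t$ at $v_t$. So the goal $\leftarrow p_{n,1,1}$ asks for the parity of $x_L$. A cursor on a clause is simulated by a cursor on the fact that produced it. Finally, $n'=\Theta(n\lambda)$ and $m'=\Theta(m\lambda)$, and $(n')^\kappa\le s$ for large $n$. $\Box$

SLG-resolution evaluates these programs in $O(m'\log n')$ resolution steps.

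## 6 Related Work

The closest work is that on linear tabling. Shen, Yuan and You [20] compare upper bounds for SLT- and SLG-resolution. Refinements include reordering of alternatives [11], completion criteria [19], semi-naive optimization [27], and combinations of strategies [3]. Zhou, Sato and Shen [27] discuss an example of Warren on which SLG-resolution is asymptotically faster when their optimization is ineffective. These results concern particular procedures, whereas Theorem 3.1 concerns all algorithms with a given memory. Our parameters are the actual sizes of the tables and the forest. We claim no lower bound in terms of the number of all possible atoms, which is the parameter of [20].

For non-recursive queries, Deeds, Merkl, Pichler and Suciu [6] compare classes of plans by time and space. Their results are upper bounds. We know of no earlier time–space lower bound for arbitrary evaluators measured against the SLG forest.

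The proof of Theorem 3.1 follows the method of Borodin and Cook [4], and Lemma 3.2 is a batch form of Yao's bound for inverting permutations [25]. The use of successive unpredictable challenges is familiar from memory-hard functions [2]. Theorem 5.1 is a pointer-chasing argument [15]. It relies on the observation that sequential heads compare few pairs of blocks, which appears in [26, 8, 17].

Storing sums and recomputing the unwanted summands is the idea of coded caching [14] and coded distributed computing [13]. Their optimal schemes divide the data into exponentially many parts in general. Our tags resemble those of [24]. We shorten them with a design in the sense of [16]; another way to reduce the number of parts uses induced matchings [1, 18]. Buckets holding counts and sums come from [10]. Our contribution here is to apply these ideas to a growing forest and thereby to meet the lower bound.

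Listing the consumers of a subgoal is an instance of reporting all preimages of a function, studied by Dinur, Golovnev, Yan and Zhu [7]. For a balanced function on $m$ points, their tradeoff based on Fiat–Naor tables uses about $(m/S)^2$ evaluations per preimage. Lemma 4.2 uses about $n^\varepsilon m/S$, but requires the range size $n$ to satisfy $n^C\le S$.

## 7 Conclusion

The recomputation performed by linear tabling cannot be removed in the worst case. Already for a positive program with two clauses, the speed of SLG-resolution requires memory proportional to its forest, up to the word length. An evaluator confined to its tables and a stack can be slower by a factor proportional to the table size. Between these extremes, the product of time and memory is essentially $m^2$, provided that memory is a sufficiently large power of the table size.

That power is very large in our construction, so coded tabling is at present a theoretical method. For positive programs with less memory, we have only placed the slowdown between $\min\{n,m/S\}$ and $\min\{n,(m/S)^3\}$, up to logarithmic factors. The exact tradeoff in that range remains open.
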